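# On the optimal size of high-precision Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier features approximate a shift-invariant kernel by a sum of $M$ cosines with non-negative weights. For a uniform error $\varepsilon$, Monte Carlo uses about $\varepsilon^{-2}$ terms. Quasi-Monte Carlo uses about $\varepsilon^{-1}$, at the price of a factor exponential in the dimension $d$. We determine the optimal exponent in high dimension throughout the range between these two rates. For the squared exponential kernel at distances up to $R$, the least number of terms is $\varepsilon^{-q+o(1)}$, where
$$q=2\min\Big\{1,\ \frac{\log(d/\log(1/\varepsilon))}{\log(d/R^2)}\Big\},$$
provided that $R^2=o(d)$ and $\log d\ll\log(1/\varepsilon)\le R\sqrt d$. A spherical-radial rule attains this exponent. The lower bound holds for all frequencies and all non-negative weights, and it is out of reach of rank arguments. The same law holds for every kernel with an isotropic sub-Gaussian spectrum.

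## 1 Introduction

A Fourier feature map replaces the Bochner integral of a shift-invariant kernel by a finite sum:
$$\kappa(z)=\int_{\mathbb R^d}\cos\langle\omega,z\rangle\,\mathrm d\Lambda(\omega)\ \approx\ \hat\kappa(z)=\sum_{j=1}^M w_j\cos\langle\omega_j,z\rangle,\qquad z=x-y,\quad w_j\ge0. \tag{1}$$
Rahimi and Recht [20] drew the frequencies independently from $\Lambda$. Later designs use low-discrepancy sequences [2, 14], polynomially exact rules [8], and orthogonal matrices [18, 25].

Belhadji, Zhu and Marzouk [5] combined a Gauss–Laguerre radial rule with a spherical rule, and expanded the error in spherical harmonics. They showed that orthogonal directions remove the harmonics of degree two from the mean squared error. This improves the constant in the Monte Carlo rate. They left open uniform bounds and the treatment of other kernels. Behind these questions lies a more basic one: how much precision can the best design obtain from a given number of features in high dimension?

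Counting harmonics does not settle this. Exactness up to degree $2k$ imposes about $(d/k)^{2k}$ conditions, and that many nodes suffice. The classical lower bound is only about $(d/k)^k$, and structured rules do beat the number of conditions. Orthogonal directions are the first example: $d$ nodes satisfy about $d^2/2$ conditions. The minimal size of an exact non-negative rule is an open problem.

In this work, we show that uniform approximation can be resolved without solving that problem. Let $M^*(R,\varepsilon)$ be the least $M$ for which some rule (1) satisfies
$$\sup_{\|z\|\le R}|\kappa(z)-\hat\kappa(z)|\le\varepsilon .$$
For $k\le R\sqrt d$ we prove that, up to factors of lower order,
$$M^*\big(R,(R^2/d)^k\big)\approx(d/k)^{2k}. \tag{2}$$
Thus the number of conditions gives the true cost, and no algebraic structure reduces its exponent. For example, if $R=1$ and $\log(1/\varepsilon)=d^\gamma$ with $0<\gamma\le1/2$, then
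$$M^*=\varepsilon^{-2(1-\gamma)+o(1)}. \tag{3}$$
Equivalently, the rate $M^{-p}$ with $1/2<p\le1$ is reached when $\log M=d^{1-1/(2p)+o(1)}$.

The lower bound covers every continuous feature map $\psi:\mathbb R^d\to\mathbb R^r$ whose kernel $\langle\psi(x),\psi(y)\rangle$ is shift-invariant. Indeed, the Bochner measure $\mu$ of such a kernel satisfies $\dim L_2(\mu)\le r$, so it has at most $r$ atoms.

**Notation.** Distances are measured in units of the bandwidth, so a distance $D$ at bandwidth $\sigma$ corresponds to $R=D/\sigma$. Throughout, $\Lambda$ is a symmetric probability measure such that
$$\int\omega\omega^{\top}\mathrm d\Lambda=\mathrm{Id},\qquad \int e^{\langle\omega,z\rangle}\mathrm d\Lambda\le e^{b^2\|z\|^2/2}\quad(z\in\mathbb R^d). \tag{4}$$
The squared exponential kernel $e^{-\|z\|^2/2}$ satisfies (4) with $b=1$. The positive constants $c$ and $C$ depend only on $b$ and may change from line to line. We write $L=\log(1/\varepsilon)$.

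Section 2 presents the construction and the results. Section 3 compares them with earlier work. The proofs are in Appendix A, and auxiliary lemmas are in Appendix B.

## 2 Main results

We describe the rules in Section 2.1 and show in Section 2.2 that they are optimal. Section 2.3 examines the hypotheses.

### 2.1 A family of thinned spherical-radial rules

Write a frequency as $\omega=\varrho\,\theta$. The radius $\varrho$ takes values $r_1,\dots,r_{M_R}$ with probabilities $a_1,\dots,a_{M_R}$, and $\theta$ is an independent random vector in the unit ball. We require that
$$0\le\varrho\le C_0\sqrt d,\qquad \mathbb E\langle\omega,z\rangle^{2j}\le(Cj\|z\|^2)^j\ \ (j\ge1),\qquad \sup_{\|z\|\le R}|\mathbb E\cos\langle\omega,z\rangle-\kappa(z)|\le\frac\varepsilon4, \tag{5}$$
where $C_0\ge5$ is the constant of Lemma B.1. We use two choices.

- For the squared exponential kernel, $\theta$ is uniform on $\mathbb S^{d-1}$ and the radial rule is that of [5]. Thus $r_i=\sqrt{2\xi_i}$, where $(\xi_i,a_i)$ is the Gaussian quadrature for the density proportional to $\xi^{d/2-1}e^{-\xi}$.
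- For a general kernel, $\varrho=C_0\sqrt d$ is constant, and $\omega$ follows $\Lambda$ conditioned on $\|\omega\|\le C_0\sqrt d$.

The approximate kernel is
$$\hat\kappa(z)=\sum_{i=1}^{M_R}\sum_{j=1}^{M_S}\frac{a_i}{M_S}\cos\langle r_i\theta_j,z\rangle. \tag{6}$$
To select the $\theta_j$, we draw a large sample of $\theta$ and halve it repeatedly. Each halving balances the even moments of degree less than $2k$, and behaves like a random halving on the remainder of the cosine.

**Proposition 1.** *Let $R^2\le d$ and $e^{-d}\le\varepsilon\le1$, and assume (5). For every integer $k\ge1$, there is a rule (6) with uniform error at most $\varepsilon$ on $\|z\|\le R$ and*
$$M_S\le Cd^2\Bigg(\frac{\sqrt k}{\varepsilon}\sum_{l<k}\frac{(C_0R\sqrt d)^{2l}}{(2l)!}+\frac1{\varepsilon^2}\Big(\frac{CR^2}{k}\Big)^{2k}\Bigg). \tag{7}$$

The proof is in Appendix A.1. The low degrees converge at the quasi-Monte Carlo rate and the remainder at the Monte Carlo rate. The two costs are comparable when $\varepsilon\approx(R^2/d)^k$.

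### 2.2 On the optimality of the design

We fix the following parameters:
$$R^2\le d/9,\qquad k\in\mathbb N,\quad 1\le k\le R\sqrt d,\qquad \varepsilon=(R^2/d)^k. \tag{8}$$
Let $K$ be the least integer $K\ge k$ such that $(R^2/K)^K\le\varepsilon$. Up to a constant, $K$ is the order at which the Taylor series of the Gaussian kernel reaches precision $\varepsilon$. The integer $\lceil2R\sqrt d\rceil$ satisfies both conditions, and $2x\log(1/x)\le1$ for $x=R/\sqrt d$. Hence
$$k\le K\le3R\sqrt d\le d,\qquad e^{-d}\le\varepsilon\le1/9. \tag{9}$$

One orthogonal block already shows the obstruction. Take the $d$ frequencies $\sqrt d\,e_j$ with equal weights, which reproduce the second moments exactly. At $z=e_1$ we have $\hat\kappa(z)\ge1-2/d$, whereas the Gaussian kernel equals $e^{-1/2}$. The whole second moment in this direction is carried by one frequency, and a bounded cosine cannot register so large a contribution.

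This is a general dichotomy. If a rule has too few nodes, its moment tensor of order $2k$ is either inaccurate or accurate through cancellation. In the first case the error is large in a random direction. In the second, the other nodes compensate for each node's own moment, and the error is large in the direction of a node.

**Proposition 2.** *Assume (4) and (8). Every rule (1) with uniform error at most $\varepsilon$ on $\|z\|\le R$ satisfies $M\ge c^K(d/k)^{2k}$.*

The proof is in Appendix A.2. Combining the two propositions gives the precise form of (2).

**Theorem 2.1.** *Assume (4) and (8). Then*
$$c^K\Big(\frac dk\Big)^{2k}\ \le\ M^*(R,\varepsilon)\ \le\ C^kd^2\Big(\frac dk\Big)^{2k}.$$
*The upper bound is attained with equal weights. For the squared exponential kernel, the precision $\varepsilon$ is also attained by a spherical-radial rule with $K+1$ Gauss–Laguerre nodes and at most $C^kd^2(d/k)^{2k}$ equally weighted directions.*

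The factors that separate the two bounds do not affect the exponent.

**Theorem 2.2.** *Let $d\to\infty$, with kernels satisfying (4) for a fixed $b$. Suppose that $R^2=o(d)$, $L/\log d\to\infty$ and $L\le R\sqrt d$. Then*
$$M^*(R,\varepsilon)=\varepsilon^{-q+o(1)},\qquad q=2\min\Big\{1,\frac{\log(d/L)}{\log(d/R^2)}\Big\}.$$

The Monte Carlo exponent $q=2$ is therefore optimal until $L$ reaches $R^2$. The exponent then decreases, and reaches the quasi-Monte Carlo value $q=1$ at $L=R\sqrt d$. Theorem 2.1 also identifies the best constant in the quasi-Monte Carlo rate.

**Corollary 2.3.** *Assume (4) and $C\le R\sqrt d\le cd$. Then*
$$e^{cR\sqrt d}\ \le\ \sup_{e^{-d}\le\varepsilon\le1}\varepsilon\,M^*(R,\varepsilon)\ \le\ d^3e^{CR\sqrt d}.$$

These three statements are proved in Appendix A.3.

### 2.3 The role of the hypotheses

Theorem 2.2 concerns shift-invariant feature maps, the uniform error, and the range $L\le R\sqrt d$. Each restriction is needed. We begin with shift invariance.

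**Proposition 3.** *Let $L=d^\gamma$ with $0<\gamma\le1/2$. On the unit ball, the squared exponential kernel is approximated uniformly within $\varepsilon$ by a feature map of dimension at most $\varepsilon^{-2(1-\gamma)/(1+\gamma)+o(1)}$.*

By (3), Fourier features with non-negative weights need at least the power $1+\gamma-o(1)$ of this dimension. In particular, no bound on the rank of kernel matrices could prove (3).

For the other two restrictions, consider $\kappa(z)=\prod_i\cos z_i$. Its spectrum is uniform on $\{-1,1\}^d$ and satisfies (4) with $b=1$.

**Proposition 4.** *Let $\kappa(z)=\prod_i\cos z_i$.*

*(a) Let $L=d^\gamma$ with $0<\gamma<1/2$. There is a random equal-weight rule with at most $\varepsilon^{-2/(1+2\gamma)+o(1)}$ frequencies such that $\mathbb E|\kappa(z)-\hat\kappa(z)|^2\le\varepsilon^2$ for every $\|z\|\le1$.*

*(b) Let $R^2=d^{-\beta}$ with $\beta>1$, and $L=\log^2d$. Then $M^*(R,\varepsilon)\le\varepsilon^{-1/\beta+o(1)}$.*

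The exponent in (a) is smaller than $2(1-\gamma)$. So mean squared guarantees of the kind studied in [5] cannot in general be made uniform at a cost polynomial in $d$.

The exponent in (b) is smaller than the value $2/(1+\beta)$ given by the formula for $q$. So, within the class (4), the condition $L\le R\sqrt d$ cannot be relaxed to $L\le Rd^{1/2+\delta}$ for any $\delta>0$. The proofs are in Appendices A.4 and A.5.

## 3 Related work

**Monte Carlo and quasi-Monte Carlo.** Independent frequencies give uniform error $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ terms [20, 22]. Halton frequencies give an error of order $\log(M)^d/M$ [14], which is informative only when $M$ is at least exponential in $d$. Orthogonal and spherical-radial constructions [5, 18, 25] reduce the variance while keeping the Monte Carlo exponent.

**Polynomially exact rules.** Dao, De Sa and Ré [8] treated kernels with sub-Gaussian spectrum. Their non-negative rules of degree $2s$ have about $\binom{d+2s}{2s}$ nodes and error at most $3(eb^2R^2/2s)^s$. In the setting of (3) this gives the exponent $2(1-\gamma)/\gamma$, which does not improve on Monte Carlo. Their sparse grids are smaller but have weights of both signs.

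**Lower bounds.** Alon's rank bound [1] gives nearly quadratic lower bounds in $1/\varepsilon$ for feature maps; see Mahabadi, Silwal and Wagner [17]. That argument uses points at distance at least of order $\sqrt L$, which corresponds to the case $q=2$.

For exact rules, the basic lower bound is that of Delsarte, Goethals and Seidel [9]. Salmon [21] showed that linear programming improves its exponent only at second order when the degree is a small fraction of $d$. Small exact rules are constructed in [6, 10, 16].

Our proof uses the tensor identity behind the Welch bound [24]. The new step is to evaluate that identity using the uniform error along the frequencies themselves, through a band-limited minorant of $y^{2k}$. We know of no earlier matching bounds with $1\le q<2$ in growing dimension.

**Thinning.** The tools for the upper bound are known. We use Banaszczyk's vector balancing theorem [3] in the form given by the Gram–Schmidt walk [4]. Repeated halving in a feature space appears in [11, 19], and the device of appending a unit vector to each feature is from [13]. Our contribution on this side is the choice of the split and the proof that its exponent is optimal.

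## 4 Conclusion

We have determined the exponent of the number of non-negative Fourier features needed for uniform approximation in high dimension, for all rates between $M^{-1/2}$ and $M^{-1}$. It depends only on the dimension, the precision, and the ratio of distance to bandwidth. For the squared exponential kernel, the spherical-radial structure loses nothing in this exponent once the directions are thinned.

Two questions remain. Theorem 2.1 leaves a factor polynomial in $d$, which matters when $1/\varepsilon$ is itself polynomial in $d$. We also do not determine the Gaussian exponent when $L$ is much larger than $R\sqrt d$. There, exact non-negative rules of nearly minimal size would beat our formula, so the problem meets the open question of whether such rules exist.

## A Proofs

### A.1 Proof of Proposition 1

For $\|z\|\le R$, put $f_z(\theta)=\sum_ia_i\cos\langle r_i\theta,z\rangle$. Split $f_z=p_z+g_z$, where
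$$p_z(\theta)=\sum_{l<k}\frac{(-1)^l\,\mathbb E\varrho^{2l}}{(2l)!}\langle\theta,z\rangle^{2l}.$$
Define
$$\Phi(\theta)=k^{-1/2}\big(\theta^{\otimes2l}\big)_{l<k},\qquad H=2\sqrt k\sum_{l<k}\frac{(C_0R\sqrt d)^{2l}}{(2l)!}.$$
Then $\|\Phi\|\le1$, and $p_z=\langle u_z,\Phi\rangle$ for a vector $u_z$ with $\|u_z\|\le H/2$. Also $|g_z|\le1+H/2\le H$.

Taylor's theorem gives $|g_z(\theta)|\le\mathbb E_\varrho\langle\varrho\theta,z\rangle^{2k}/(2k)!$. By Jensen's inequality and (5),
$$\mathbb Eg_z^2\le\frac{(CkR^2)^{2k}}{((2k)!)^2}\le V:=\Big(\frac{CR^2}k\Big)^{2k}.$$

Take a net of the ball $\|z\|\le R$ with mesh $\varepsilon/(8C_0\sqrt d)$. It can be chosen with at most $e^{Cd^2}$ points, because $R^2\le d$ and $\varepsilon\ge e^{-d}$. Lemma B.3 gives $\theta_1,\dots,\theta_{M_S}$ such that, on the net,
$$|\hat\kappa(z)-\mathbb Ef_z|\le C\Big(Hd^2/M_S+\sqrt{Vd^2/M_S}\Big).$$
This is at most $\varepsilon/2$ for some $M_S$ satisfying (7).

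The function $z\mapsto\hat\kappa(z)-\mathbb Ef_z$ is $2C_0\sqrt d$-Lipschitz, so passing from the net to the ball costs $\varepsilon/4$. The last condition in (5) costs another $\varepsilon/4$. ∎

### A.2 Proof of Proposition 2

Let $\mu=\sum_jw_j\delta_{\omega_j}$ be the rule. Its total mass is $\hat\kappa(0)\in[1-\varepsilon,1+\varepsilon]$, so $M\ge1$ and the mass is at most $2$. Let $\Lambda_0$ be the truncated measure of Lemma B.1. Since $\varepsilon\ge e^{-d}$, the cosine transforms of $\mu$ and $\Lambda_0$ differ by at most $2\varepsilon$ on $\|z\|\le R$.

Put
$$h=\frac R{2K},\qquad\text{so that}\qquad (Kh^2)^K\le\varepsilon.$$
Below, $\theta$ is uniform on $\mathbb S^{d-1}$. The factors $C^k$ and $(K/k)^{2k}\le e^{2K}$ are absorbed into $C^K$.

**Step 1: the norms of the frequencies.** The function $\sin^{2j}y$ is a combination of the functions $\cos(2ly)$, $0\le l\le j$, and the absolute values of its coefficients sum to one. Therefore
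$$\Big|\int\sin^{2j}(h\langle\omega,v\rangle)\,\mathrm d(\mu-\Lambda_0)\Big|\le C^K\varepsilon\qquad(j\le K,\ \|v\|\le1). \tag{10}$$
By Lemma B.1,
$$\int(h\langle\omega,v\rangle)^{2K}\mathrm d\Lambda_0\le C^K\varepsilon\qquad(\|v\|\le1). \tag{11}$$
Together these give $\int\sin^{2K}(h\langle\omega,v\rangle)\,\mathrm d\mu\le C^K\varepsilon$.

Average this inequality over $v=t\theta$, with $t$ uniform on $[0,1]$. We have $\int_0^1\sin^2(ty)\,\mathrm dt\ge c\min(1,y^2)$. Jensen's inequality in $t$ and Lemma B.2 then yield
$$\int\min\big(1,Kh^2\|\omega\|^2/d\big)^K\mathrm d\mu\le C^K\varepsilon .$$

Delete the atoms with $Kh^2\|\omega\|^2>d$, and keep the name $\mu$ for the remaining measure. The deleted mass is at most $C^K\varepsilon$, so (10) still holds. In addition,
$$\int\big(Kh^2\|\omega\|^2/d\big)^K\mathrm d\mu\le C^K\varepsilon. \tag{12}$$

**Step 2: a band-limited minorant.** Write $(\arcsin x)^{2k}=\sum_{j\ge k}\alpha_jx^{2j}$. The coefficients are non-negative and sum to $(\pi/2)^{2k}$. Define
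$$\phi(y)=\sum_{k\le j<K}\alpha_j\sin^{2j}y-\sin^{2K}y,\qquad D(y)=y^{2k}-\phi(y).$$
We claim that, for all real $y$,
$$c^K\min(y^{2k},y^{2K})\le D(y)\le C^Ky^{2K}. \tag{13}$$

The full series $\sum_{j\ge k}\alpha_j\sin^{2j}y$ equals $\operatorname{dist}(y,\pi\mathbb Z)^{2k}$. Hence
$$D(y)\ge y^{2k}-\min(|y|,\pi/2)^{2k}+\sin^{2K}y .$$
For $|y|\le2$, this is at least $\sin^{2K}y\ge c^Ky^{2K}$. For $|y|\ge2$, it is at least $(1-\pi^2/16)y^{2k}$. This proves the lower bound in (13).

For $|y|\le\pi/2$, we have $D(y)=\sum_{j\ge K}\alpha_j\sin^{2j}y+\sin^{2K}y\le C^Ky^{2K}$. For $|y|>\pi/2$, we have $D(y)\le y^{2k}+1\le2y^{2K}$. This proves the upper bound.

Now introduce the moment error and its unobserved part:
$$\Delta=\int(h\omega)^{\otimes2k}\mathrm d(\mu-\Lambda_0),\qquad \Delta(v)=\langle\Delta,v^{\otimes2k}\rangle,\qquad G(v)=\int D(h\langle\omega,v\rangle)\,\mathrm d\mu .$$
Since $y^{2k}=\phi(y)+D(y)$, the bounds (10), (11) and (13) give
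$$|\Delta(v)-G(v)|\le C^K\varepsilon\qquad(\|v\|\le1). \tag{14}$$

**Step 3: random directions.** Let $v$ be a random vector in the unit ball such that
$$\mathbb E\langle x,v\rangle^{4K}\le(CK\|x\|^2/d)^{2K}\qquad\text{for all }x.$$
By (13), Minkowski's inequality and (12), we have $(\mathbb EG(v)^2)^{1/2}\le C^K\varepsilon$. Then (14) gives
$$\mathbb E\Delta(v)^2\le C^K\varepsilon^2. \tag{15}$$
By Lemmas B.1 and B.2, this applies to $v=\theta$, and also to $v=\omega/(C_0\sqrt d)$ with $\omega\sim\Lambda_0$.

Let $g$ be a standard Gaussian vector. The projection of $\Delta(g)$ on the Hermite polynomials of degree $2k$ has squared norm $(2k)!\,\|\Delta\|^2$, where $\|\Delta\|$ is the Frobenius norm. By homogeneity,
$$(2k)!\,\|\Delta\|^2\le\mathbb E\Delta(g)^2=\mathbb E\|g\|^{4k}\;\mathbb E\Delta(\theta)^2\le(5d)^{2k}C^K\varepsilon^2 .$$
Put $U=(h^2d/2)^k$. The two choices of $v$ therefore give
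$$\|\Delta\|^2\le C^K(d/k)^{2k}\varepsilon^2,\qquad \Big|\int\Delta(h\omega)\,\mathrm d\Lambda_0\Big|\le C^K\varepsilon U. \tag{16}$$
We also record that
$$\varepsilon/U=(8K^2/d^2)^k\le C^K(k/d)^{2k}. \tag{17}$$

**Step 4: the moment carried by long frequencies.** Let $W_j=w_j(h\|\omega_j\|)^{2k}$ and $S=\sum_jW_j$. Let $S_0=\int(h\|\omega\|)^{2k}\mathrm d\Lambda_0$. By Lemma B.1 and Jensen's inequality, $S_0\ge U$.

We have $\mathbb E\Delta(\theta)=(S-S_0)\,\mathbb E\langle\theta,e_1\rangle^{2k}$. So (15), (17) and Lemma B.2 give a constant $C_1$ such that
$$S\ge U\big(1-C_1^K(k/d)^k\big).$$
If $C_1^K(k/d)^k>1/2$, then $(d/k)^{2k}\le(2C_1)^{2K}$, and the proposition follows from $M\ge1$. We may therefore assume that $S\ge U/2$.

Let $J$ index the atoms with $\|\omega_j\|^2\ge d/16$. The other atoms contribute at most $2\cdot8^{-k}U\le S/2$ to $S$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in J}W_j^2\ge\frac{S^2}{4M}. \tag{18}$$

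**Step 5: the directions of the rule.** For $\omega_j\ne0$, put $v_j=\omega_j/\|\omega_j\|$. Since $D\ge0$ and the weights are non-negative,
$$G(v_j)\ge w_jD(h\|\omega_j\|)\ge0 .$$
For $j\in J$, (9) gives $h\|\omega_j\|\ge R\sqrt d/(8K)\ge1/24$. Hence $G(v_j)\ge c^KW_j$ by (13). Using (14) and (18),
$$\int\Delta(h\omega)\,\mathrm d\mu=\sum_{\omega_j\neq0}W_j\Delta(v_j)\ge c^K\frac{S^2}M-C^K\varepsilon S .$$

On the other hand, the definition of $\Delta$ gives the identity
$$\int\Delta(h\omega)\,\mathrm d\mu=\|\Delta\|^2+\int\Delta(h\omega)\,\mathrm d\Lambda_0 .$$
Bound its right side by (16), divide by $S^2$, and use $S\ge U/2$ and (17). We obtain
$$\frac1M\le C^K\Big[\Big(\frac dk\Big)^{2k}\Big(\frac\varepsilon U\Big)^2+\frac\varepsilon U\Big]\le C^K\Big(\frac kd\Big)^{2k}.\qquad∎$$

### A.3 Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

**Proof of Theorem 2.1.** The lower bound is Proposition 2.

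For the upper bound, the second choice in Section 2.1 satisfies (5) by Lemma B.1 and (9). Put $t=k/(R\sqrt d)\le1$. Then
$$\sum_{l<k}\frac{(C_0R\sqrt d)^{2l}}{(2l)!}\le t^{-2k}e^{tC_0R\sqrt d}=e^{C_0k}\Big(\frac{R^2d}{k^2}\Big)^k .$$
With $\varepsilon=(R^2/d)^k$, both terms in the parentheses of (7) are at most $C^k(d/k)^{2k}$.

It remains to check (5) for the Gauss–Laguerre rule with $M_R=K+1$. Conditions (8) force $d\ge3$. Theorem 6.31.2 of [23] then gives $\xi_i\le4M_R+d\le9d$, so $\varrho\le5\sqrt d$. The moment bound follows from Lemma B.2.

The moments of $\varrho\theta$ agree with those of the Gaussian up to degree $2j$, where $j=2K+1$. Since $R^2/K<1$, Taylor's theorem bounds the error of the cosine transform by
$$\frac{2(R^2/2)^j}{j!}\le2\Big(\frac{R^2}K\Big)^{2K}\le2\varepsilon^2\le\frac\varepsilon4.\qquad∎$$

**Proof of Theorem 2.2.** Put $\lambda=\log(d/R^2)$. Then $\lambda\to\infty$. Also $\lambda\le2\log d$, because $R\sqrt d\ge L\ge1$, and so $L/\lambda\to\infty$. By passing to subsequences, it suffices to treat two cases.

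*Case 1: $L/R^2\to\infty$.* Apply the lower bound of Theorem 2.1 with $k=\lfloor L/\lambda\rfloor$ and the upper bound with $k=\lceil L/\lambda\rceil$. Both values satisfy (8) for large $d$, and the corresponding precisions bracket $\varepsilon$. For both,
$$2k\log(d/k)=2L\,\frac{\log(d/L)}\lambda+o(L).$$
For every fixed $\delta>0$, the integer $K'=\lceil\delta L\rceil$ eventually satisfies $K'\ge k$ and $(R^2/K')^{K'}\le e^{-L}$. Thus $K=o(L)$ in the lower bound. Since $k+\log d=o(L)$ as well, the claim follows.

*Case 2: $L/R^2$ is bounded.* Here $q\to2$. Proposition 1 with $k=1$ gives $M^*\le Cd^4\varepsilon^{-2}$.

For the lower bound, note that $d/L\ge\sqrt d/R\to\infty$, and put $R_1^2=L/\log(d/L)$. Eventually $R_1\le R$ and $L\le R_1\sqrt d$. Case 1 applies to $R_1$ and gives $M^*(R,\varepsilon)\ge M^*(R_1,\varepsilon)=\varepsilon^{-2+o(1)}$. ∎

**Proof of Corollary 2.3.** In (7), take $k$ to be a sufficiently large constant multiple of $d$. Then $(CR^2/k)^{2k}\le e^{-d}\le\varepsilon$, and the sum is at most $e^{C_0R\sqrt d}$. This proves the upper bound.

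For the lower bound, let $c_2\le1$ be the constant of Proposition 2, and put $c_1=c_2^2/2$. Take $k=\lfloor c_1R\sqrt d\rfloor$ and $\varepsilon=(R^2/d)^k$. If $R\sqrt d\ge1/c_1$, then $k\ge c_1R\sqrt d/2$. If also $R^2/d\le\min\{1/9,(2c_1)^4\}$, then $(R^2/4k)^4\le R^2/d$, so $K\le4k$. Hence
$$\varepsilon M^*\ge\big(c_2^4R^2d/k^2\big)^k\ge4^k.\qquad∎$$

### A.4 Proof of Proposition 3

We combine Taylor features [7] with a random projection [15]. The kernel equals $\langle\Psi(x),\Psi(y)\rangle$, where $\Psi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ for $\alpha\in\mathbb N^d$.

Round each point to an $\varepsilon/4$-net of the unit ball with at most $e^{CdL}$ points. This changes the kernel by at most $\varepsilon/2$. Keep the coordinates with $|\alpha|<s$.

The remaining coordinates form a vector of squared norm at most $1/s!$. By the Johnson–Lindenstrauss lemma, their inner products on the net are preserved within $\varepsilon/2$ in dimension $CdL\,(1+(\varepsilon\,s!)^{-2})$. The total dimension is therefore at most
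$$\binom{d+s}s+CdL\big(1+(\varepsilon\,s!)^{-2}\big).$$

Take $s=\lceil2L/((1+\gamma)\log d)\rceil$. Then $\log\binom{d+s}s=(1-\gamma+o(1))s\log d$ and $\log s!=(\gamma+o(1))s\log d$. Both terms equal $\varepsilon^{-2(1-\gamma)/(1+\gamma)+o(1)}$. ∎

### A.5 Proof of Proposition 4

We use the dual of a random Goppa code [12]. Let $Q\in[d,2d)$ be a power of two, let $t_1,\dots,t_d\in\mathbb F_Q$ be distinct, and let $s\ge2$. Choose $g$ uniformly among the monic irreducible polynomials of degree $s$, of which there are at least $Q^s/(2s)$. Choose independent uniform signs $\eta_1,\dots,\eta_d$.

To each additive character $\chi$ of $\mathbb F_Q[t]/(g)$, associate the frequency with coordinates
$$\omega_i=\eta_i\,\chi\big((t-t_i)^{-1}\big)\in\{-1,1\}.$$
Give these $M=Q^s$ frequencies equal weights.

For a non-empty $T\subset\{1,\dots,d\}$, put $P_T=\prod_{i\in T}(t-t_i)$. The average of $\prod_{i\in T}\omega_i$ over the rule is $\prod_{i\in T}\eta_i$ if $g$ divides $P_T'$, and zero otherwise. In characteristic two, $P_T'$ is a non-zero square of degree less than $|T|$. It thus has fewer than $|T|/(2s)$ distinct monic irreducible factors of degree $s$. So divisibility is impossible when $|T|\le2s$, and always has probability at most $|T|/M$.

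(a) The Walsh coefficient of $\omega\mapsto\cos\langle\omega,z\rangle$ at $T$ is at most $\prod_{i\in T}|z_i|$ in absolute value. Averaging over the signs removes the cross terms. For $\|z\|\le1$,
$$\mathbb E|\kappa(z)-\hat\kappa(z)|^2\le\frac1M\sum_{n>2s}\frac n{n!}\le\frac2{d^s(2s)!}.$$
This is at most $\varepsilon^2$ for some $s=(2+o(1))L/((1+2\gamma)\log d)$.

(b) Every realization is exact to degree $2s$. By Taylor's theorem, its uniform error is at most $2(R^2/2)^s/s!\le d^{-\beta s}$. Take $s=\lceil L/(\beta\log d)\rceil$. ∎

## B Lemmata

### B.1 Truncation of the spectrum

**Lemma B.1.** *There is a constant $C_0\ge5$ such that the measure $\Lambda_0$, obtained by conditioning $\Lambda$ on $\|\omega\|\le C_0\sqrt d$, satisfies, for all $z\in\mathbb R^d$ and $j\ge1$,*
$$\Big|\kappa(z)-\int\cos\langle\omega,z\rangle\,\mathrm d\Lambda_0\Big|\le\frac{e^{-d}}4,\qquad \int\langle\omega,z\rangle^{2j}\mathrm d\Lambda_0\le(Cj\|z\|^2)^j,\qquad \int\|\omega\|^2\mathrm d\Lambda_0\ge\frac d2 .$$

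*Proof.* Average the second condition of (4) over $z\sim\mathcal N(0,\mathrm{Id}/(2b^2))$. This gives $\int e^{\|\omega\|^2/(4b^2)}\mathrm d\Lambda\le2^{d/2}$. For large $C_0$, the discarded mass is therefore at most $e^{-d}/8$, which proves the first bound.

The second bound is the usual moment bound for a sub-Gaussian law, and conditioning costs a factor of at most $2$.

Finally, $\int\|\omega\|^4\mathrm d\Lambda\le Cd^2$. So the discarded part of $\int\|\omega\|^2\mathrm d\Lambda=d$ is at most $Cd/C_0^2$, which is at most $d/2$ for large $C_0$. ∎

### B.2 Moments on the sphere

**Lemma B.2.** *Let $X$ be a coordinate of a uniform point of $\mathbb S^{d-1}$. Then $\mathbb EX^{2j}\le(2j/d)^j$ for all $j\ge1$. If $1\le j\le d$, then also*
$$\mathbb EX^{2j}\ge(cj/d)^j,\qquad \mathbb P(X^2\ge cj/d)\ge c^j .$$

*Proof.* The moment bounds follow from $\mathbb EX^{2j}=(2j-1)!!/(d(d+2)\cdots(d+2j-2))$. The Paley–Zygmund inequality then gives
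$$\mathbb P\big(X^{2j}\ge\tfrac12\mathbb EX^{2j}\big)\ge\frac{(\mathbb EX^{2j})^2}{4\,\mathbb EX^{4j}}\ge c^j.\qquad∎$$

### B.3 Thinning with a remainder

We use the following theorem of [4]. For any finite family of vectors $y_i$ of Euclidean norm at most one, there are random signs $\eta_i$ such that
$$\mathbb E\exp\Big\langle u,\sum_i\eta_iy_i\Big\rangle\le e^{20\|u\|^2}\qquad\text{for all }u. \tag{19}$$

**Lemma B.3.** *Let $\theta$ be a random vector, and let $\Phi$ map its range into a Euclidean unit ball. Let $\mathcal F$ be a finite family of functions $f=\langle u_f,\Phi\rangle+g_f$, with $\|u_f\|\le H$, $|g_f|\le H$ and $\mathbb Eg_f^2\le V$, where $H>0$. Put $\ell=\log(2+|\mathcal F|)$. For every $n\ge1$, there are points $\theta_1,\dots,\theta_n$ in the range of $\theta$ such that*
$$\max_{f\in\mathcal F}\Big|\frac1n\sum_{j}f(\theta_j)-\mathbb Ef\Big|\le C\Big(\frac{H\ell}n+\sqrt{\frac{V\ell}n}\Big).$$

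*Proof.* For a list of $m$ points, let $V_m$ be the maximum over $f$ of the average of $g_f^2$. By the law of large numbers, for some large $J$ there is a list of $m=2^Jn$ points with $V_m\le V+H^2/n$, on which every $f$ has average within $H/n$ of $\mathbb Ef$. We halve this list $J$ times.

Given $m$ points, form pairs $(x_i,x_i')$ and apply (19) to the vectors
$$y_i=\frac1{\sqrt5}\big(\Phi(x_i)-\Phi(x_i'),\ e_i\big).$$
Keep $x_i$ if $\eta_i=1$, and $x_i'$ otherwise. The average of any function $F$ then changes by $m^{-1}\sum_i\eta_i(F(x_i)-F(x_i'))$.

For $F=f$, this change equals $\frac{\sqrt5}m\langle u,\sum_i\eta_iy_i\rangle$, where
$$u=\big(u_f,(g_f(x_i)-g_f(x_i'))_i\big),\qquad \|u\|^2\le H^2+2mV_m .$$
For $F=g_f^2$, the same formula holds with
$$u=\big(0,(g_f(x_i)^2-g_f(x_i')^2)_i\big),\qquad \|u\|^2\le mH^2V_m .$$

By (19) and a union bound, there is one choice of signs for which the average of every $f$ changes by at most
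$$C\sqrt\ell\,\Big(\frac Hm+\sqrt{\frac{V_m}m}\Big), \tag{20}$$
and for which $V_{m/2}\le V_m+CH\sqrt{\ell V_m/m}$.

The last inequality implies $\sqrt{V_{m/2}}\le\sqrt{V_m}+CH\sqrt{\ell/m}$. Summing a geometric series gives $\sqrt{V_m}\le\sqrt V+CH\sqrt{\ell/n}$ at every stage. Insert this bound in (20) and sum over $m=2n,4n,\dots,2^Jn$. ∎
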